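# The Semidefinite Relaxation of Minimum k-Partition Has Bounded Gap for Product Weights with Polynomial Path Loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Assigning $k$ frequencies to transmitters so as to minimize co-channel interference is the minimum $k$-partition problem. For general weights and $k\ge3$, it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. Eisenblätter nevertheless obtained strong lower bounds for real radio networks from its semidefinite relaxation, and left the reason largely open.

We prove a guarantee for interference that arises from path loss. Let $w_{uv}=m_um_v\,\ell(d(u,v))$, where the $m_u$ are arbitrary positive numbers, $d$ is an arbitrary metric, and $\ell$ is positive and non-increasing with $\ell(r)\le\Gamma\ell(2r)$. Then a greedy plan with $k$ frequencies costs at most $\mathcal O(\Gamma^{12})$ times the semidefinite bound. The factor does not depend on the number of transmitters, on $k$, on the $m_u$, or on the metric. The condition on $\ell$ is also necessary: if it fails for every $\Gamma$, then the gap is unbounded for 15 equal transmitters in the plane. Our general constant is very large. For large hexagonal reuse networks with path-loss exponent 4, the gap is below 1.18.

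## 1 Introduction

A cellular network has far more transmitters than frequencies. Frequencies must therefore be reused, and reuse causes interference. An operator who holds a frequency plan would like to know how much of this interference is unavoidable. Lower bounds answer that question only if they are close to the optimum.

### 1.1 Frequency Planning and Path Loss

Let $w_{uv}$ be the interference incurred when transmitters $u$ and $v$ share a frequency. Minimizing the total with $k$ frequencies is the MINIMUM K-PARTITION problem [7]; see [1] for its role in frequency planning. For $k\ge3$ and $n$ vertices, it is $\mathcal{NP}$-hard to approximate within $\mathcal O(n^{2-\varepsilon})$ [14].

Interference matrices are not arbitrary, however. Signal strength decays roughly like $r^{-\alpha}$ with the distance $r$, where $\alpha$ is the path-loss exponent. Cells also differ in size and traffic, often by orders of magnitude. We study weights
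$$w_{uv}=m_u\,m_v\,g_{uv},$$
where $g_{uv}$ is the path gain and $m_u$ is an arbitrary factor belonging to transmitter $u$. This product form is exactly what results when the weighted sum of interference-to-signal ratios is minimized over powers as well as frequencies, provided that gains are symmetric and powers are unrestricted (Cor. 1).

### 1.2 Known Guarantees

Eisenblätter [9] applied the semidefinite relaxation of [12, 15] to five realistic GSM instances. The best known plans were within factors between 2 and 4.4 of the resulting bounds, whereas linear programming had given no comparable bounds. As a preliminary explanation, he showed that the relaxation implies shifted versions of all hypermetric inequalities. This limits the violation of individual inequalities, but it does not bound the ratio between the optimum and the relaxation. The relaxation has since been used in branch-and-cut codes [13].

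Guarantees are known for several neighboring problems.

- If the weights are distances, one obtains min-sum clustering, for which [4] gives an $\mathcal O(\log n)$-approximation. There, nearby points belong together, whereas here they must be separated.
- For constant gains, the problem is related to minimizing the sum of squared machine loads, where greedy rules have constant ratios [2, 6]. That objective includes the terms $m_u^2$, which may exceed the interference by any factor. These ratios therefore do not carry over.
- Babadi and Tarokh [3] analyze least-interference frequency updates, in particular for regular placements.
- Kesselheim [16] gives a constant-factor approximation, with power control, for the largest set of links that can share a channel.

We know of no earlier bound independent of $n$ and $k$ for total path-loss interference with arbitrary placements, either for the gap of the relaxation or for a polynomial-time algorithm.

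### 1.3 Sketch of Results

Our hypothesis on the gains is approximate transitivity: $\Gamma g_{uv}\ge\min\{g_{ux},g_{xv}\}$. It holds with $\Gamma=2^\alpha$ for the law $r^{-\alpha}$ in every metric space. Theorem 1 states that, for product weights with such gains, a greedy plan costs at most $\mathcal O(\Gamma^{12})$ times the semidefinite bound. For fixed $\Gamma$, both the bound and the plan are thus within a constant factor of the optimum. No additional frequency is used. In contrast, the standard linear relaxation loses a factor of order $k$ even for $\Gamma=1$.

Theorem 2 identifies the positive non-increasing laws $\ell$ for which the relaxation has bounded gap. They are precisely those for which $\ell(r)/\ell(2r)$ is bounded. Proposition 2 gives an asymptotic gap below 1.18 for hexagonal reuse with $\alpha=4$.

The constant in Theorem 1 is far too large to account for the numerical values in [9], and we do not claim that those measured matrices satisfy our hypothesis. Locally blocked frequencies and general separation constraints are not treated.

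### 1.4 Preliminaries

Throughout, $V=\{1,\dots,n\}$ and $n>k\ge2$. For $A\subseteq V$, the set of unordered pairs in $A$ is $E(A)$. A vector evaluated at a set means the sum of its entries on that set, as in $z(E(A))$ or $m(A)$. The incidence vector of $A$ is $\mathbf 1_A$, and $J$ is the all-ones matrix.

## 2 Minimum k-Partition with Path-Loss Weights

A *plan* is a map $\chi\colon V\to\{1,\dots,k\}$. Its cost is the sum of $w_{uv}$ over all unordered pairs with $\chi(u)=\chi(v)$. The least cost is $\mathrm{OPT}_k(w)$.

**Definition 1.** *Let $\Gamma\ge1$. We call $w$ a* $\Gamma$-path-loss weighting *if $w_{uv}=m_um_vg_{uv}$ with $m_u>0$ and $g_{uv}=g_{vu}>0$, where*
$$\Gamma\,g_{uv}\ \ge\ \min\{g_{ux},g_{xv}\}\qquad\text{for all distinct }u,v,x. \tag{1}$$

Parameters of this kind have been proposed for gains in real environments by Bodlaender and Halldórsson [5]. In potential theory, such $g$ are called quasi-metric kernels [11, 17].

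A *path-loss law* is a non-increasing function $\ell\colon(0,\infty)\to(0,\infty)$. Put $\Gamma_\ell=\sup_r\ell(r)/\ell(2r)$. We call the law *polynomial* if $\Gamma_\ell<\infty$. The laws $r^{-\alpha}$ and $\min\{1,r^{-\alpha}\}$ both have $\Gamma_\ell=2^\alpha$.

**Proposition 1.** *Each of the following is a $\Gamma$-path-loss weighting:*

1. *$w_{uv}=m_um_v\,\ell(d(u,v))$, where $m>0$, $d$ is a metric on $V$, and $\Gamma_\ell\le\Gamma$;*
2. *any positive weighting with $\Gamma w_{ab}w_{cd}\ge\min\{w_{ac}w_{bd},\,w_{ad}w_{bc}\}$ for all distinct $a,b,c,d$.*

*Proof.* The first claim follows from $d(u,v)\le2\max\{d(u,x),d(x,v)\}$.

For the second, fix a vertex $o$. Put $m_u=w_{ou}$ and $g_{uv}=w_{uv}/(m_um_v)$ for $u,v\neq o$. The hypothesis for $(u,v,x,o)$, divided by $m_um_vm_x$, is (1). Finally put $g_{ou}=1/m_o$, with $m_o$ so large that this is the smallest gain. Then (1) also holds for triples containing $o$. □

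The second condition can be tested on the interference matrix alone. In the first, several transmitters may also share a site, if all co-sited pairs receive one common gain that is at least as large as the other gains.

The algorithm we analyze is the following.

**Definition 2.** *Number the vertices so that $m_1\ge\dots\ge m_n$. For $v=1,\dots,n$, the* greedy rule *chooses as $\chi(v)$ a frequency attaining*
$$\gamma_v=\min_{1\le c\le k}\ \sum_{u<v,\ \chi(u)=c}w_{uv}. \tag{2}$$
*All ties are broken arbitrarily.*

The rule needs $\mathcal O(n^2)$ arithmetic operations, and its plan costs $G=\sum_v\gamma_v$.

## 3 The Semidefinite Relaxation

For $z\in\mathbb R^{E(V)}$, let $Z$ be the symmetric matrix with unit diagonal and off-diagonal entries $z_{uv}$. The relaxation studied in [9] is
$$\Theta_{k,n}=\{z\ge0\mid Z-\tfrac1kJ\succeq0\},\qquad \mathrm{SDP}_k(w)=\min_{z\in\Theta_{k,n}}\langle w,z\rangle .$$
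The usual matrix variable is $X=(kZ-J)/(k-1)$. Every plan yields a point of $\Theta_{k,n}$, so $\mathrm{SDP}_k(w)\le\mathrm{OPT}_k(w)$.

For $z\in\Theta_{k,n}$ and $b\in\mathbb R^V$,
$$b^TZb\ \ge\ b(V)^2/k\ \ge\ 2\,b(V)-k. \tag{3}$$
The first inequality is the shifted hypermetric inequality of [9, Prop. 3]. Besides $z\ge0$, the proof of Theorem 1 uses only the following two consequences.

**Lemma 1.** *Let $z\in\Theta_{k,n}$ and $A\subseteq V$. If $|A|\ge k$ and $v\notin A$, then*
$$1\le2z(E(A))+2\sum_{u\in A}z_{uv}. \tag{4}$$
*If $f>0$, $|A|+f\ge k$, and $\beta$ is a probability vector vanishing on $A$, then*
$$f\le2z(E(A))+2f\sum_{u\in A}\sum_{x\notin A}\beta_xz_{ux}+f^2\,\beta^TZ\beta. \tag{5}$$

*Proof.* Apply (3) to $b=\mathbf 1_{A\cup\{v\}}$ and subtract $|A|+1$. For (5), apply it to $b=\mathbf 1_A+f\beta$ and subtract $|A|$. □

Inequality (5) says that, if $A$ occupies all but $f$ frequencies and the other transmitters avoid the occupied ones, then the latter collide at a rate of at least $1/f$.

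## 4 The Gap Between the Relaxation and the Optimum

Our main result is proven in Sec. 5.

**Theorem 1.** *Let $w$ be a $\Gamma$-path-loss weighting. Every plan produced by the greedy rule has cost*
$$G\ \le\ C_0\,\Gamma^{12}\ \mathrm{SDP}_k(w),$$
*where $C_0=4\cdot10^{12}$. In particular, $\mathrm{OPT}_k(w)\le C_0\Gamma^{12}\,\mathrm{SDP}_k(w)$.*

If all $m_u$ are equal, every order of the vertices is allowed. The guarantee then holds even when transmitters arrive one at a time and are never retuned.

We note two consequences for the planning problem. First, let transmitter $v$ have a power $q_v>0$ and a sensitivity $t_v>0$, such as its traffic divided by the gain to its own users. The weighted sum of interference-to-signal ratios is
$$\sum_v t_v\sum_{u\ne v,\ \chi(u)=\chi(v)}\frac{q_u\,g_{uv}}{q_v}. \tag{6}$$

**Corollary 1.** *Let $g$ be positive and symmetric and satisfy (1). Put $m_v=\sqrt{2t_v}$. Then $\mathrm{SDP}_k(w)$ is a lower bound on (6) for all plans and all positive powers. The greedy plan with $q_v=\sqrt{t_v}$ exceeds this bound by a factor of at most $C_0\Gamma^{12}$.*

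*Proof.* A pair sharing a frequency contributes $g_{uv}(t_vq_u/q_v+t_uq_v/q_u)\ge2\sqrt{t_ut_v}\,g_{uv}=w_{uv}$. For the stated powers, equality holds for all pairs at once. □

These are the square-root powers known from wireless scheduling [10]. Second, adjacent-channel interference with a fixed attenuation can be included.

**Corollary 2.** *Let $w$ be a $\Gamma$-path-loss weighting, $k\ge3$, and $0<\eta\le1$. Charge $w_{uv}$ if $\chi(u)=\chi(v)$, and $\eta w_{uv}$ if $|\chi(u)-\chi(v)|=1$. Every plan costs at least $\eta\,\mathrm{SDP}_{\lceil k/2\rceil}(w)$. The greedy plan on the odd frequencies is within a factor $C_0\Gamma^{12}/\eta$ of this bound.*

*Proof.* Identifying the frequencies $2i-1$ and $2i$ turns any plan into one with $\lceil k/2\rceil$ frequencies. Each pair that now shares a frequency was charged at least $\eta w_{uv}$. A plan on the odd frequencies has no adjacent-channel cost, so Theorem 1 applies. □

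*Remark 1.* The linear relaxation given by the triangle and $(k+1)$-clique inequalities has no such guarantee. It contains the point with all coordinates equal to $1/\binom{k+1}2$. For $w\equiv1$, its value is therefore at most $n(n-1)/(k(k+1))$, while (3) gives $\mathrm{SDP}_k(w)\ge n(n-k)/(2k)$. The ratio of these two numbers tends to $(k+1)/2$. Compare with [9, Prop. 9].

The dependence on $\Gamma$ cannot be removed. For a path-loss law $\ell$, let $\operatorname{gap}(\ell)$ be the supremum of $\mathrm{OPT}_k(w)/\mathrm{SDP}_k(w)$ over all $n>k\ge2$ and all weightings $w_{uv}=\ell(\|x_u-x_v\|)$ with distinct points $x_u$ in the plane.

**Theorem 2.** *Every path-loss law satisfies*
$$\tfrac19\,\Gamma_\ell^{1/2}\ \le\ \operatorname{gap}(\ell)\ \le\ C_0\,\Gamma_\ell^{12}.$$
*Hence the gap is bounded if and only if the law is polynomial. The lower bound holds already for $n=15$ and $k=7$.*

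*Proof.* The upper bound follows from Prop. 1 and Theorem 1.

For $r>0$, take a regular pentagon with side $0.95r$ and place three points within $0.01r$ of each corner. Points at the same or adjacent corners have distance less than $r$. All other pairs have distance more than $3r/2$. With seven frequencies, some three points share a frequency, and two of them lie at the same or adjacent corners. Thus $\mathrm{OPT}_7(w)\ge\ell(r)$.

Join the points by three disjoint 5-cycles, each following the diagonals of the pentagon. Put $z=4/7$ on these 15 edges and $z=0$ elsewhere. The least eigenvalue of a 5-cycle is $-(1+\sqrt5)/2>-7/4$, so $Z\succeq0$. The all-ones vector is an eigenvector of both $Z$ and $J/7$, with eigenvalue $15/7$. Hence $Z-J/7\succeq0$, and $\mathrm{SDP}_7(w)\le9\,\ell(3r/2)$.

It follows that $\ell(r)/\ell(3r/2)\le9\operatorname{gap}(\ell)$ for all $r$. Applying this twice gives $\ell(r)/\ell(2r)\le\ell(r)/\ell(9r/4)\le81\operatorname{gap}(\ell)^2$. □

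For the classical reuse patterns, the gap is small. The proof is a simple instance of the method of positive definite minorants, see [8].

**Proposition 2.** *Fix $k$ disjoint translates of a hexagonal lattice $\Lambda$. Place transmitters at all their points in the disk of radius $R$ about the origin, and let $w_{uv}=\|x_u-x_v\|^{-4}$. Then*
$$\limsup_{R\to\infty}\ \mathrm{OPT}_k(w)/\mathrm{SDP}_k(w)<1.18 .$$

*Proof.* Scale $\Lambda$ to density one, so that $n=(k+o(1))\pi R^2$. Giving each translate its own frequency shows
$$\frac2n\mathrm{OPT}_k(w)\le\frac34\sum_{(a,b)\in\mathbb Z^2\setminus\{0\}}(a^2+ab+b^2)^{-2}=\frac34\cdot6\,\zeta(2)L=\frac{3\pi^2}4L .$$
Here we use the classical evaluation of the lattice sum, with $L=1-2^{-2}+4^{-2}-5^{-2}+7^{-2}-\dots<0.785$.

Fix $t>0$ and put $\phi_u(a)=e^{-2t\|x_u-a\|^2}$. The matrix $K_{uv}=e^{-t\|x_u-x_v\|^2}=\frac{4t}\pi\int\phi_u\phi_v$ is positive semidefinite. On the disk of radius $R+\sqrt R$, the function $\sum_u\phi_u$ has integral $(1-o(1))\,n\pi/(2t)$. The Cauchy–Schwarz inequality on this disk gives $\langle K,J\rangle\ge(1-o(1))\,kn\pi/t$. For every $z\in\Theta_{k,n}$ we have $\langle K,Z\rangle\ge\langle K,J\rangle/k$, and therefore
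$$\frac1n\sum_{u\ne v}K_{uv}z_{uv}\ge\frac\pi t-1-o(1).$$
The left-hand side is non-negative. Since $r^{-4}=\int_0^\infty te^{-tr^2}dt$, Fatou's lemma yields
$$\liminf_{R\to\infty}\ \frac2n\mathrm{SDP}_k(w)\ge\int_0^\pi(\pi-t)\,dt=\frac{\pi^2}2 .$$
The limit superior of the ratio is thus at most $3L/2<1.18$. □

## 5 Proving the Guarantee Using Truncated Weights

Fix a run of the greedy rule and a point $z\in\Theta_{k,n}$. Put
$$\varepsilon=\frac1{6000\,\Gamma^4},\qquad\delta=\frac\varepsilon{3\Gamma},\qquad V'=\{v\mid\gamma_v>0\}.$$
The *dominant interferers* of $v\in V'$ form the set
$$A_v=\{u<v\mid w_{uv}\ge\delta\gamma_v\}.$$
Let $F_v$ be the set of frequencies not used on $A_v$, so that $|F_v|\ge k-|A_v|$.

We shall add up inequalities (4) and (5) with $A=A_v$. There are two difficulties. The number of frequencies left over by $A_v$ varies from vertex to vertex. Moreover, one edge may lie in very many sets $A_v$, and the total multiplier it receives must remain comparable to its weight. The numbers $y_v$ chosen in Sec. 5.2 resolve both.

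### 5.1 Truncation

We use the convention $g_{vv}=\infty$. Then (1) holds for all triples, distinct or not. Inequality (8) below is the well-known Ptolemy inequality for quasi-metrics, see [11].

**Lemma 2.** *Given caps $r_v\in[0,\infty]$, let $h_{uv}=\min\{g_{uv},r_u,r_v\}$ for all $u,v\in V$. For any vertices, not necessarily distinct,*
$$\Gamma h_{uv}\ge\min\{h_{ux},h_{xv}\}, \tag{7}$$
*and, whenever the six values are finite,*
$$\Gamma^2h_{ab}h_{cd}\ge\min\{h_{ac}h_{bd},\ h_{ad}h_{bc}\}. \tag{8}$$

*Proof.* Inequality (7) follows from (1), $r_u\ge h_{ux}$, and $r_v\ge h_{xv}$. For (8), we may assume by symmetry that $h_{ac}$ is the largest of the four values on the right. Then (7) gives $\Gamma h_{ab}\ge h_{bc}$ and $\Gamma h_{cd}\ge h_{ad}$. □

From now on, $h$ is defined by the caps $r_v=\varepsilon\gamma_v/m_v^2$. The *truncated weights* $\hat w_{uv}=m_um_vh_{uv}$ satisfy
$$\hat w_{vv}=\varepsilon\gamma_v,\qquad\hat w_{uv}\le w_{uv}\quad(u\ne v).$$
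Let $\mathcal E(a,b)=\sum_{u,v}\hat w_{uv}a_ub_v$ and $\mathcal E(a)=\mathcal E(a,a)$. Such double sums always run over ordered pairs and include the diagonal. The form $\mathcal E$ need not be positive semidefinite, but it behaves similarly on non-negative vectors.

**Lemma 3.** *For $a,b\ge0$ we have $2\mathcal E(a,b)\le\Gamma\,(\mathcal E(a)+\mathcal E(b))$.*

*Proof.* Absorb the factors $m_u$ into $a$ and $b$. Fix $s>0$ and write $u\sim v$ if $h_{uv}\ge s$. Put $\bar a(v)=\sum_{u\sim v}a_u$ and $\bar b(u)=\sum_{v\sim u}b_v$. Summing over the pairs with $a_ub_v>0$,
$$2\sum_{u\sim v}a_ub_v\le\sum_{u\sim v}a_ub_v\frac{\bar a(v)}{\bar b(u)}+\sum_{u\sim v}a_ub_v\frac{\bar b(u)}{\bar a(v)} .$$
If $u\sim v$, then (7) gives $\bar a(v)\le a(\{u'\mid\Gamma h_{uu'}\ge s\})$. After this substitution, summation over $v$ cancels the denominator $\bar b(u)$. The first sum on the right is thus at most the sum of $a_ua_{u'}$ over all pairs with $\Gamma h_{uu'}\ge s$. The second sum is bounded in the same way in terms of $b$. Integrating over $s$ proves the claim. □

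Next we show that truncation preserves enough of the interference on the frequencies in $F_v$.

**Lemma 4.** *If $v\in V'$ and $c\in F_v$, then $\sum_{u:\chi(u)=c}\hat w_{uv}\ge\gamma_v/2$.*

*Proof.* Let $X=\{u<v\mid\chi(u)=c\}$. By (2), $\sum_{u\in X}w_{uv}\ge\gamma_v$. Each term is less than $\delta\gamma_v$, because $c\in F_v$. As $m_u\ge m_v$, we get $g_{uv}\le\delta\gamma_v/m_v^2\le r_v$ for $u\in X$. Hence $\hat w_{uv}=w_{uv}$ unless $u$ belongs to $Y=\{u\in X\mid r_u<g_{uv}\}$. It suffices to prove $\sum_{u\in Y}w_{uv}\le\gamma_v/2$.

Assume $Y\neq\emptyset$ and let $u$ be its last vertex. For $u'\in Y\setminus\{u\}$, inequality (1) and $m_{u'}\ge m_u$ give
$$\Gamma w_{u'u}\ge m_{u'}m_u\min\{g_{u'v},g_{uv}\}\ge\frac{m_u}{m_v}\min\{w_{u'v},w_{uv}\}\ge\frac{m_u}{m_v}\cdot\frac{w_{u'v}w_{uv}}{\delta\gamma_v}.$$
All these vertices precede $u$ and share its frequency, so
$$\sum_{u'\in Y\setminus\{u\}}w_{u'u}\le\gamma_u=\frac{r_um_u^2}\varepsilon<\frac{m_u}{m_v}\cdot\frac{w_{uv}}\varepsilon .$$
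Together, these give $\sum_{u'\in Y\setminus\{u\}}w_{u'v}\le\Gamma\delta\gamma_v/\varepsilon=\gamma_v/3$. The remaining term $w_{uv}$ is less than $\delta\gamma_v\le\gamma_v/6$. □

### 5.2 Bounding the Greedy Cost

For $v\in V'$, put $f_v=\max\{1,k-|A_v|\}$. We choose numbers $y_v>0$ such that
$$y_v\le\frac1{f_v},\qquad p_v:=\sum_{x\in V'}\hat w_{vx}\min\{y_v,y_x\}\le\frac{\gamma_v}{\Gamma^2}, \tag{9}$$
and such that, for every $v\in V'$, at least one of the two inequalities is tight.

To obtain them, raise all $y_v$ from zero at a common rate, and freeze $y_v$ as soon as one of its inequalities becomes tight. From that moment on, no term $\min\{y_v,y_x\}$ changes, so $p_v$ stays fixed. All values are frozen by the time the common level reaches one.

Partition $V'$ into three sets:

- $T$ contains the vertices with $p_v=\gamma_v/\Gamma^2$.
- $S$ contains the other vertices with $|A_v|\ge k$. These have $y_v=1$.
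- $U$ contains the rest. These have $y_v=1/(k-|A_v|)\ge1/|F_v|$.

We also group the vertices by the size of $y_v$. For $j=0,1,\dots$ let
$$V_j=\{v\in V'\mid2^{-j}\le y_v<2^{1-j}\},\qquad Q_j=2^{-j}\mathcal E(\mathbf 1_{V_j}).$$
By (9), every $v\in V_j$ satisfies
$$|A_v|+2^j\ge k\qquad\text{and}\qquad2^{-j}\sum_{x\in V_j}\hat w_{vx}\le\frac{\gamma_v}{\Gamma^2}. \tag{10}$$

The use of a Cauchy–Schwarz inequality in the next proof follows the analysis of greedy load balancing in [2].

**Lemma 5.** $\ G\le2\gamma(S)+168\,\Gamma^3\sum_jQ_j$.

*Proof.* Put $Q=\sum_{v\in V'}p_v$. By definition, $\gamma(T)\le\Gamma^2Q$.

For each frequency $c$, let $e^c$ be the incidence vector of $\chi^{-1}(c)$. Let $\pi^c_v=1/|F_v|$ if $v\in U$ and $c\in F_v$, and $\pi^c_v=0$ otherwise. For $v,x\in U$,
$$\sum_c\pi^c_v\pi^c_x=\frac{|F_v\cap F_x|}{|F_v||F_x|}\le\min\{y_v,y_x\}.$$
Hence $\sum_c\mathcal E(\pi^c)\le Q$. Also $\sum_c\mathcal E(e^c)\le2G+\varepsilon G\le3G$. Average Lemma 4 over $c\in F_v$, sum over $v\in U$, and apply Lemma 3 to $\sqrt{6\Gamma}\,\pi^c$ and $e^c/\sqrt{6\Gamma}$. This gives
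$$\gamma(U)\le2\sum_c\mathcal E(\pi^c,e^c)\le6\Gamma^2Q+\frac G2 .$$
Since $G=\gamma(S)+\gamma(T)+\gamma(U)$, we obtain $G\le2\gamma(S)+14\Gamma^2Q$.

Finally, Lemma 3 applied to $2^{-i/2}\mathbf 1_{V_i}$ and $2^{-j/2}\mathbf 1_{V_j}$ shows
$$Q\le\sum_{i,j}2^{1-\max\{i,j\}}\,\mathcal E(\mathbf 1_{V_i},\mathbf 1_{V_j})\le\Gamma\sum_{i,j}2^{-|i-j|/2}(Q_i+Q_j)\le12\,\Gamma\sum_jQ_j ,$$
because $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. □

### 5.3 Bounding the Multiplier of an Edge

The second part of the next lemma is a form of the domination principle for quasi-metric kernels; compare with [17].

**Lemma 6.** *For distinct $u,u'\in V$,*
$$\sum_{v\in V':\ u,u'\in A_v}y_v\gamma_v\ \le\ \delta^{-2}\,w_{uu'}. \tag{11}$$
*For $x\in V_j$ and $u\in V\setminus\{x\}$,*
$$2^{-j}\sum_{v\in V_j:\ u\in A_v}\hat w_{vx}\ \le\ \delta^{-1}\,w_{ux}. \tag{12}$$

*Proof.* If $u\in A_v$, then $m_um_vr_v\ge\varepsilon\gamma_v\ge\delta\gamma_v$. Therefore
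$$m_um_v\min\{g_{uv},r_v\}\ge\delta\gamma_v. \tag{13}$$
In each part, let $D$ be the range of summation. We may assume $D\ne\emptyset$.

For (11), define $\tilde h$ like $h$, but with the caps of $u$ and $u'$ raised to infinity. Neither vertex lies in $D$, so $\tilde h$ agrees with $h$ on $D$. For $v,x\in D$, apply (8) to $\tilde h$ and $(u,u',v,x)$, and multiply by $m_um_{u'}m_vm_x$. With (13), this gives
$$\Gamma^2w_{uu'}\hat w_{vx}\ge\delta^2\gamma_v\gamma_x .$$
Choose $v\in D$ with $y_v$ maximal. Then (9) yields
$$\gamma_vw_{uu'}\ge\Gamma^2w_{uu'}\sum_{x\in D}\hat w_{vx}y_x\ge\delta^2\gamma_v\sum_{x\in D}y_x\gamma_x ,$$
which proves (11).

For (12), define $\tilde h$ by raising only the cap of $u$ to infinity. Note that $u\notin D\cup\{x\}$. Choose $v_0\in D$ maximizing $h_{vx}/\tilde h_{uv}$ over $v\in D$. For every $v\in D$, inequality (8) for $(u,x,v,v_0)$ and the choice of $v_0$ give
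$$\Gamma^2\tilde h_{ux}h_{vv_0}\ge\min\{\tilde h_{uv}h_{xv_0},\ \tilde h_{uv_0}h_{xv}\}=\tilde h_{uv_0}h_{xv}.$$
Multiplying by $m_um_xm_vm_{v_0}$ and using (13), we get $\Gamma^2w_{ux}\hat w_{vv_0}\ge\delta\gamma_{v_0}\hat w_{vx}$. Now sum over $v\in D$ and multiply by $2^{-j}$. By (10) for $v_0$, the left-hand side is then at most $\gamma_{v_0}w_{ux}$. This proves (12). □

### 5.4 Adding Up the Hypermetric Inequalities

For $v,x\in V_j$, define the non-negative number
$$\psi_j(v,x)=4^{-j}z(E(A_v))+2^{-j}\sum_{u\in A_v\setminus\{x\}}z_{ux}+Z_{vx}.$$

**Lemma 7.** $\ Q_j\le16\,\Gamma\sum_{v,x\in V_j}\hat w_{vx}\,\psi_j(v,x)$.

*Proof.* Write $f=2^j$. We first show that every non-empty $P\subseteq V_j$ satisfies
$$\frac{m(P)^2}{8f}\le\sum_{v,x\in P}m_vm_x\psi_j(v,x). \tag{14}$$
Choose a weighted median $v_0$ of $P$, so that $P^-=\{v\in P\mid v\le v_0\}$ and $P^+=\{x\in P\mid x\ge v_0\}$ both have $M^\pm:=m(P^\pm)\ge m(P)/2$. Let $\beta_x=m_x/M^+$ on $P^+$, and $\beta_x=0$ elsewhere.

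For $v\in P^-$, all vertices of $A_v$ precede $v_0$, so $\beta$ vanishes on $A_v$. By (10), inequality (5) applies with $A=A_v$. Multiply it by $m_vM^+/f^2$ and sum over $v\in P^-$:
$$\frac{M^-M^+}f\le2\sum_{v\in P^-}\sum_{x\in P^+}m_vm_x\Big(\frac{z(E(A_v))}{f^2}+\frac1f\sum_{u\in A_v}z_{ux}\Big)+\frac{M^-}{M^+}\sum_{v,x\in P^+}m_vm_xZ_{vx}.$$
As $M^-M^+\ge m(P)^2/4$ and $M^-/M^+\le2$, this implies (14).

Now fix $s>0$ and write $v\sim x$ if $h_{vx}\ge s$. This relation is reflexive on $N=\{v\in V_j\mid r_v\ge s\}$, and all related pairs of $V_j$ lie in $N$. We partition $N$ into blocks. Among the remaining vertices, choose one whose set $P$ of remaining neighbors has the largest value $m(P)$. Make $P$ a block, remove it, and repeat.

When $P$ is removed, the related ordered pairs that disappear have total product weight at most $2m(P)^2$, by maximality. Hence
$$\sum_{v,x\in V_j:\ h_{vx}\ge s}m_vm_x\le2\sum_Pm(P)^2 .$$
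Two vertices in one block have a common neighbor, so they satisfy $\Gamma h_{vx}\ge s$ by (7). Applying (14) to every block, we obtain
$$\frac1f\sum_{v,x\in V_j:\ h_{vx}\ge s}m_vm_x\ \le\ 16\sum_{v,x\in V_j:\ \Gamma h_{vx}\ge s}m_vm_x\psi_j(v,x).$$
Integration over $s>0$ completes the proof. □

*Proof (of Theorem 1).* Put $B=\langle w,z\rangle$. By (11),
$$H:=\sum_{v\in V'}y_v\gamma_v\,z(E(A_v))\le\delta^{-2}B .$$

For $v\in S$, multiply (4), with $A=A_v$, by $\gamma_v$. Recall that $y_v=1$ and that $\gamma_v\le w_{uv}/\delta$ for $u\in A_v$. Summing over $S$ gives
$$\gamma(S)\le2H+2\delta^{-1}B\le3\delta^{-2}B. \tag{15}$$

Next consider $\sum_j\sum_{v,x\in V_j}\hat w_{vx}\psi_j(v,x)$, and treat the three terms of $\psi_j$ separately.

- The first contributes at most $\Gamma^{-2}H$, by (10) and $2^{-j}\le y_v$.
- The second contributes at most $2\delta^{-1}B$, by (12), since each $x$ lies in only one set $V_j$.
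- The third contributes at most $2B+\varepsilon G$, where $\varepsilon G$ comes from the diagonal.

Since $2\delta^{-1}+2\le\Gamma^{-2}\delta^{-2}$, Lemma 7 yields
$$\sum_jQ_j\le16\,\Gamma\,\big(2\Gamma^{-2}\delta^{-2}B+\varepsilon G\big). \tag{16}$$

Inserting (15) and (16) into Lemma 5 gives
$$G\le6\delta^{-2}B+2688\,\Gamma^4\big(2\Gamma^{-2}\delta^{-2}B+\varepsilon G\big)\le5382\,\Gamma^2\delta^{-2}B+\frac G2 .$$
With $\delta^{-1}=18000\,\Gamma^5$, we conclude that $G\le10764\cdot18000^2\,\Gamma^{12}B\le C_0\Gamma^{12}B$. The point $z\in\Theta_{k,n}$ was arbitrary, so the theorem follows. □

## 6 Conclusion

For product weights and a fixed polynomial path-loss law, the semidefinite bound determines the unavoidable co-channel interference up to a constant factor. This holds for every placement of the transmitters and every number of frequencies. The proof uses only non-negativity and the shifted hypermetric inequalities. On this class, it therefore confirms the suggestion in [9] that these inequalities are the source of the relaxation's strength.

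Two questions remain. We have not optimized the constants, and the true worst-case gap for planar networks with realistic exponents is unknown. The second question concerns powers that are fixed arbitrarily in advance. Then (6) is no longer of product form, and the greedy rule can fail. For example, take unit gains and powers, $k$ cells of sensitivity $N^2$, and $N$ cells of sensitivity one. Serving the sensitive cells first, the rule pays at least $N^3$. Letting two of them share a frequency, and giving the freed frequency to the other $N$ cells, costs at most $3N^2$. We do not know whether the gap of the relaxation stays bounded for arbitrary fixed powers.
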